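# The Price of Incorrect Aggregation for Planar Sensors with Power-Law Coverage

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sensors are often selected greedily from pairwise coverage values, aggregated by their maximum (MAX), their capped total (SUM), or as independent probabilities (PROB). Bar-Noy et al. showed that in a general graph with $n$ nodes, selecting by one function and evaluating by another can cost a factor of $\Theta(\sqrt n)$. We ask how much of this price remains when the values come from distances. For nodes of unit cost and weight in the plane, with pairwise coverage $\min\{1,\text{distance}^{-\alpha}\}$, we determine the exponent of the price between MAX and SUM, in both directions, for every $\alpha>0$. The price is constant for $\alpha>2$ and $(\log n)^{1+o(1)}$ for $\alpha=2$. For $\alpha<2$, wrongly selecting by MAX costs $\Theta(n^{(2-\alpha)/(6-2\alpha)})$. Wrongly selecting by SUM costs $\Theta(n^{1-\alpha/2})$ for $1<\alpha<2$ and $\Theta(\sqrt n)$ for $\alpha<1$. When all that is known about the coverage function is that it is monotone, sub-modular, and agrees with the pairwise values, greedy selection by MAX has the best worst-case guarantee of any algorithm on these instances, up to a factor depending on $\alpha$.

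## I. INTRODUCTION

A basic task in sensor networks is to choose a few sensors that cover the others well. One usually knows how well a single sensor covers another, but not how the contributions of several sensors combine. It is then common to assume an aggregation rule, such as *max*, *sum*, or *prob*, and select greedily.

Bar-Noy, Johnson, Naghibolhosseini, Rawitz, and Shamoun [1] measured the price of assuming the wrong rule. With unit costs and weights, it is $\Theta(\sqrt n)$ between max and either of the other two rules, in both directions. They also showed that a hybrid of max and sum can lose a factor of $\Omega(n^{1/4})$ against an unknown sub-modular function.

Their constructions set the pairwise values freely. In many applications, however, these values are signal strengths, which are fixed by the positions of the sensors and a path-loss exponent $\alpha$. Whatever is close to a sensor's target is then also a good place from which to cover that target. In this paper we ask whether the bad instances can be built under this constraint.

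Table I gives the answer for the plane, with unit costs and weights and coverage $\min\{1,\text{distance}^{-\alpha}\}$. The price is bounded exactly when $\alpha>2$. Below this threshold the symmetry found in [1] disappears. Wrongly selecting by max never costs more than $O(n^{1/3})$, while wrongly selecting by sum reaches $\Theta(\sqrt n)$ below a second threshold, $\alpha=1$.

**TABLE I. Worst-case prices in the plane**

| | select by max, evaluate by sum or prob | select by sum, evaluate by max | best algorithm, unknown function |
|---|---|---|---|
| $\alpha>2$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\alpha=2$ | $\Theta\big(\frac{\log n}{\log\log n}\big)$ | $(\log n)^{1+o(1)}$ | $\Theta\big(\frac{\log n}{\log\log n}\big)$ |
| $1<\alpha<2$ | $\Theta\big(n^{\frac{2-\alpha}{6-2\alpha}}\big)$ | $\Theta(n^{1-\alpha/2})$ | $\Theta\big(n^{\frac{2-\alpha}{4-\alpha}}\big)$ |
| $\alpha=1$ | $\Theta(n^{1/4})$ | $\Omega\big(\frac{\sqrt n}{\log n}\big)$, $O(\sqrt n)$ | $\Theta(n^{1/3})$ |
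| $0<\alpha<1$ | $\Theta\big(n^{\frac{2-\alpha}{6-2\alpha}}\big)$ | $\Theta(\sqrt n)$ | $\Theta\big(n^{\frac{2-\alpha}{4-\alpha}}\big)$ |

The upper bounds for selection by sum also hold for selection by prob. For prob we obtain tight bounds only when $\alpha>3/2$.

These upper bounds do not follow from the approximation guarantee of greedy selection. For any $\alpha$ and any budget $k\ge2$, place $k$ coincident nodes at distance $k^{1/\alpha}$ from $k^2$ coincident nodes. The first group is an *optimal* solution under sum, yet its value under max is $2k$ out of a possible $k^2+k$. To show that greedy selection avoids such solutions, we prove a maximum principle for its gain function.

Section II reviews related work and Section III defines the model. Section IV develops two properties of greedy selection, from which Section V derives the prices. Section VI treats unknown coverage functions, and Section VII concludes.

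## II. RELATED WORK

The selection model, the price, and the hybrid algorithm are from [1]. We know of no earlier bound on this price for distance-based values that improves on their general bound of $\sqrt n$. Adding decaying signals has been contrasted with individual coverage by Xing et al. [2] for random deployments, and by Berman, Drezner, and Krass [3] in facility location. Welikala and Cassandras [4] bound greedy coverage under max and joint detection functions, with the objective known.

The threshold $\alpha=2$ is familiar from wireless interference. Halldórsson [5] shows that when $\alpha$ exceeds the dimension, pairwise constraints capture additive interference among links of similar length up to constants. Our constant bounds use the same summation over annuli. The same threshold occurs in Riesz polarization, where points are placed to maximize the smallest total signal on a set [6]. Bilyk et al. [7] study greedy sequences for Riesz kernels, in which each point minimizes the potential of its predecessors. Here each point instead maximizes the potential of the uncovered demand.

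Lemma IV.2 is a variant of Frostman's maximum principle, which bounds a Riesz potential by its values on the support of the charge [8]. The classical statement fails for capped kernels: the center of a unit circle of nodes receives more than any node does. Kantor et al. [9] prove a maximum principle for uncapped interference. The averaging in Theorem V.6 is modeled on M. Riesz's mean value property [8].

## III. PROBLEM FORMULATION

Fix $\alpha>0$ and let $g(r)=\min\{1,r^{-\alpha}\}$. An instance consists of nodes $v_1,\dots,v_n$ at points $p_1,\dots,p_n\in\mathbb R^2$, not necessarily distinct, and a budget $k\le n$. Nodes have unit costs and weights. The edge weights are $w_{ji}=g(|p_j-p_i|)$, so $w_{ii}=1$. As in [1], a set $S$ covers $v_i$ by

- $W_{max}(S,v_i)=\max_{v_j\in S}w_{ji}$,
- $W_{sum}(S,v_i)=\min\{1,\sum_{v_j\in S}w_{ji}\}$,
- $W_{prob}(S,v_i)=1-\prod_{v_j\in S}(1-w_{ji})$.

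Let $W_a(S)=\sum_iW_a(S,v_i)$, and let $OPT_a$ be its maximum over sets of size $k$. The greedy solution $ALG_a$ is built in $k$ steps, each adding a node of largest gain in $W_a$.

**Definition III.1.** The price $d(a,b)$ of selecting by $b$ and evaluating by $a$ is the supremum of $W_a(ALG_a)/W_a(ALG_b)$ over the above instances with at most $n$ nodes.

All bounds hold for every tie-breaking rule. The positive constants $c,C$, and those in asymptotic notation, depend only on $\alpha$.

A number is *dyadic* if it lies in $\{1,2,4,\dots\}$. An *$r$-square* is a cell of the standard grid of side $r$. For $r\ge1$ put
$$\phi(r)=\begin{cases}1&\alpha>2,\\ 1+\ln r&\alpha=2,\\ r^{2-\alpha}&\alpha<2,\end{cases}\qquad U(n)=\begin{cases}1&\alpha>2,\\ \log n/\log\log n&\alpha=2,\\ n^{(2-\alpha)/(4-\alpha)}&\alpha<2.\end{cases}$$
The sum of $s^{2-\alpha}$ over dyadic $s\le r$ is $\Theta(\phi(r))$.

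In lower bounds, a *decoy* is a group of coincident nodes. Decoys are placed so far away that the edges leaving or entering them have total weight at most $0.01$.

## IV. PROBLEM ANALYSIS

We use three known facts. First, $W_a(ALG_a)\ge(1-1/e)OPT_a$ [10]. Second, $d(a,b)\le\sqrt n$ [1, Theorem V.1]. Third, every set $S$ satisfies
$$|S|\le W_{max}(S)\le W_{prob}(S)\le W_{sum}(S)\le\tfrac e{e-1}W_{prob}(S),\tag{1}$$
where the last two inequalities are from the proof of [1, Theorem V.2].

### A. Greedy Selection by max

Let $S=ALG_{max}$, $m_i=W_{max}(S,v_i)$, $W=W_{max}(S)$, and $\tau=W/k$. By sub-modularity, no further node can gain more than the average greedy step. Thus
$$\sum_i\max\{0,w_{ji}-m_i\}\le\tau\quad\text{for every }j.\tag{2}$$
Call a node *$r$-remote* if its distance from $S$ is at least $3r$.

**Lemma IV.1.** For dyadic $r$, an $r$-square contains $O(\tau r^2/\phi(r))$ nodes that are $r$-remote.

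*Proof:* Let $X$ be the set of these nodes. For $v_i,v_j\in X$ we have $|p_i-p_j|\le1.5r$, so $m_i\le2^{-\alpha}w_{ji}$. By (2), the ordered pairs in $X$, loops included, have total weight $O(\tau|X|)$.

On the other hand, $w_{ji}\ge c\sum s^{-\alpha}$, summed over the dyadic $s\le r$ for which $p_i$ and $p_j$ share an $s$-square. By Cauchy–Schwarz, at least $|X|^2s^2/r^2$ ordered pairs share an $s$-square. The total weight is therefore $\Omega(|X|^2\phi(r)/r^2)$. ∎

### B. Greedy Selection by sum or prob

The following maximum principle allows each charge to be capped at its own radius.

**Lemma IV.2.** There is a constant $\Lambda\ge1$ with the following property. Given finitely many points $p_i\in\mathbb R^2$ and numbers $\nu_i,\rho_i>0$, let
$$G(x)=\sum_i\nu_i\max\{\rho_i,|x-p_i|\}^{-\alpha},\qquad F(x)=\sum_{i:\,|x-p_i|\ge\Lambda\rho_i}\nu_i|x-p_i|^{-\alpha}.$$
Then $F(x)\le\max_jG(p_j)$ for every $x\in\mathbb R^2$.

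*Proof:* Put $\beta=\alpha/2$, $\delta=2^{-\alpha-1}/(\beta+2)$, and $\Lambda=\delta^{-1/\beta}$. Define
$$\eta(t)=\beta\max\{t,1\}^{-1-\beta/2}\max\{t,\Lambda^2\}^{-\beta/2},\qquad H(t)=\int_t^\infty\eta .$$
Then $H$ is convex and decreasing, and $H(0)\le(\beta+2)\delta=2^{-\alpha-1}$. Also $H(r^2)\le g(r)$, with equality for $r\ge\Lambda$, and
$$g(r)-H(r^2)\ge2^{-\alpha-1}\quad\text{for }r\le2.\tag{3}$$
Let $P(x)=\sum_i\nu_i\rho_i^{-\alpha}H(|x-p_i|^2/\rho_i^2)$. Term by term, $F\le P\le G$. Since $P$ vanishes at infinity, it has a maximum, which we translate to the origin. It suffices to find $j$ with $G(p_j)\ge P(0)$.

Let $c_i=\nu_i\rho_i^{-\alpha-2}\eta(|p_i|^2/\rho_i^2)>0$ and $N=\{i:|p_i|\le\rho_i\}$. The gradient of $P$ vanishes at the origin, so $\sum_ic_ip_i=0$.

The Laplacian of $H(|x|^2)$ is $-4(\eta(t)+t\eta'(t))$, where $t=|x|^2$. This is at least $-4\eta(t)$ wherever it is defined, and at least $2\beta\eta(t)$ when $t>1$. If $2\beta\sum_{i\notin N}c_i>4\sum_{i\in N}c_i$, the Laplacian of $P$ would be positive almost everywhere near the origin. That is impossible at a maximum of a function with Lipschitz gradient. Hence $N\ne\emptyset$ and
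$$\sum_ic_i\le\Big(1+\frac2\beta\Big)\sum_{i\in N}c_i=2^{-\alpha-1}\sum_{i\in N}\nu_i\rho_i^{-\alpha-2}.$$

Choose $j\in N$ with the smallest $\rho_j$. By convexity of $H$,
$$P(p_j)\ge P(0)-\sum_ic_i\big(|p_j|^2-2p_j\cdot p_i\big)\ge P(0)-2^{-\alpha-1}\sum_{i\in N}\nu_i\rho_i^{-\alpha}.$$
For $i\in N$ we have $|p_j-p_i|\le2\rho_i$. By (3), $G(p_j)-P(p_j)$ is at least the term just subtracted, so $G(p_j)\ge P(0)$. ∎

Now let $S=ALG_b$ for $b\in\{sum,prob\}$, and again write $m_i=W_{max}(S,v_i)$ and $W=W_{max}(S)$. Consider one greedy step of positive gain $\tau$, with the selected node at the origin. Let $r_i=|p_i|$, let $q_i$ be the uncovered fraction of $v_i$ before the step, and let $\gamma_i$ be the gain of $v_i$. Thus $\sum_i\gamma_i=\tau$.

Discard the nodes with $q_i=0$. Set $(\nu_i,\rho_i)=(1,q_i^{-1/\alpha})$ under sum and $(\nu_i,\rho_i)=(q_i,1)$ under prob. In both cases $\nu_i\le1\le\rho_i$ and $q_i\le\rho_i^{-\alpha}$, and selecting a node at $x$ would gain exactly $G(x)$. Every node with $q_i>0$ is still available for selection, so Lemma IV.2 gives
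$$F(x)\le\tau\quad\text{for all }x\in\mathbb R^2.\tag{4}$$
We write $F_i$ for the term of $F$ belonging to $v_i$.

We add up gains over steps with two rules.

- **(R1)** Over all steps that start with $q_i\le y$, node $v_i$ gains at most $y$.
- **(R2)** For $y\ge1$, over all steps with $r_i<y\rho_i$, node $v_i$ gains at most $y^\alpha m_i$.

The first holds because gains are subtracted from $q_i$. The second follows from the first, since these steps have $q_i\le y^\alpha g(r_i)\le y^\alpha m_i$.

## V. PRICE OF THE WRONG OBJECTIVE IN THE PLANE

For each direction we prove the upper bounds first and then construct instances for the lower bounds.

### A. Selecting by max

We use the notation of Section IV-A. By (1) and the greedy guarantee, both $d(sum,max)$ and $d(prob,max)$ are within constant factors of the worst case of $OPT_{sum}/W_{sum}(ALG_{max})$.

**Theorem V.1.** For every $\alpha>0$, $OPT_{sum}=O(U(n))\cdot W_{max}(ALG_{max})$. In particular, $d(sum,max)$ and $d(prob,max)$ are $O(U(n))$.

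*Proof:* Fix dyadic $r\le R$ and an optimal solution under sum. Nodes that are not $r$-remote have $m_i\ge(3r)^{-\alpha}$, so there are $O(r^\alpha W)$ of them. Edges longer than $R$ contribute at most $knR^{-\alpha}\le nR^{-\alpha}W$.

It remains to count the weight that a node $v_j$ sends to $r$-remote nodes within distance $R$. By (2), this is at most $\tau$ plus the sum of $\min\{w_{ji},r^{-\alpha}\}$ over those nodes. By Lemma IV.1, a disk of radius $s\ge r$ contains $O(\tau s^2/\phi(r))$ of them. Summing over dyadic $s\in[r,R]$ bounds the weight by $O(\tau\phi(R)/\phi(r))$. Therefore
$$OPT_{sum}=O\Big(r^\alpha+\frac{\phi(R)}{\phi(r)}+nR^{-\alpha}\Big)W.$$
For $\alpha>2$, take $r=1$ and $R\to\infty$. For $\alpha=2$, take $r=\Theta(\log^{1/4}n)$ and $R=\Theta(\sqrt n)$. For $\alpha<2$, take $r^\alpha=\Theta(U(n))$ and $R^\alpha=\Theta(n/U(n))$. ∎

For $\alpha<2$ the price is smaller, because the nodes selected by max also benefit from having their signals added.

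**Theorem V.2.** For $\alpha<2$, $d(sum,max)$ and $d(prob,max)$ are $O(n^{(2-\alpha)/(6-2\alpha)})$.

*Proof:* Let $W'=W_{sum}(S)\ge W$ and fix an optimal solution under sum. For dyadic $R$, let $A_R$ be its value when only edges of length in $(R/2,R]$ are kept. For $R=1$ we keep all lengths in $[0,1]$.

Put $s=R^{2\alpha/(4-\alpha)}\in[1,R^\alpha]$. Call an $R$-square *rich* if at least $s$ nodes of $S$ lie within distance $3R$ of it. Under sum, $S$ covers each node of a rich square by at least $s(5R)^{-\alpha}$. So rich squares hold $O(R^\alpha W'/s)$ nodes in total. There are also only $O(W)$ nodes that are not $1$-remote.

Consider a square that is not rich. Assign to each of its $1$-remote nodes the largest dyadic $r\le R$ for which it is $r$-remote. If $r<R$, the node is within $6r\le3R$ of one of fewer than $s$ nodes of $S$. Hence, for every $r\le R$, the nodes assigned $r$ meet $O(\min\{s,R^2/r^2\})$ of the $r$-squares. By Lemma IV.1, the number of $1$-remote nodes in the square is
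$$O\Big(\tau\sum_{r\text{ dyadic}}r^\alpha\min\{s,R^2/r^2\}\Big)=O(\tau R^\alpha s^{1-\alpha/2}),$$
since the terms decrease geometrically on both sides of $r=R/\sqrt s$.

Each of the $k$ optimal nodes reaches $O(1)$ of the $R$-squares, by kept edges of weight $O(R^{-\alpha})$. Thus
$$A_R=O(R^\alpha/s+s^{1-\alpha/2})W'=O\big(R^{\alpha(2-\alpha)/(4-\alpha)}\big)W'.$$
Let $\xi=n^{(2-\alpha)/(6-2\alpha)}$ and choose a dyadic $R_0$ with $R_0^\alpha=\Theta(n/\xi)$. Then
$$OPT_{sum}\le\sum_{R\le R_0}A_R+knR_0^{-\alpha}=O(\xi W').\qquad∎$$

The lower bounds use a square grid. Let $\alpha\le2$, and let $L\ge2$ and $B\ge1$ be integers with $B^2\le\phi(L)$. Create a $BL\times BL$ grid of nodes with spacing $\lambda=\phi(L)^{1/\alpha}/B\ge1$. Divide it into $k=L^2$ blocks of $B\times B$ nodes.

**Lemma V.3.** In this grid:

1. A set with one node in each block has value $\Omega(kB^2)$ under sum.
2. The edges leaving any node have total weight $O(B^2)$.
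3. Any $t\ge1$ nodes have value $O\big(t+t\lambda^{-\alpha}\phi(BL/\sqrt t)\big)$ under max.

*Proof:* For each $j\le L$, every node has at least $j^2$ entire blocks within distance $\sqrt2j\lambda B$. It therefore receives weight $\Omega((\lambda B)^{-\alpha}\phi(L))=\Omega(1)$ from the set in part 1.

For $r\ge1$, the edges of length at most $\lambda r$ leaving a node have total weight $1+O(\lambda^{-\alpha}\phi(r))$. Taking $r=2BL$ gives part 2. For part 3, take $r=BL/\sqrt t$. The nodes farther than $\lambda r$ from the set then contribute at most $(BL)^2(\lambda r)^{-\alpha}\le t\lambda^{-\alpha}\phi(r)$. ∎

**Theorem V.4.** Both $d(sum,max)$ and $d(prob,max)$ are $\Omega(n^{(2-\alpha)/(6-2\alpha)})$ for $\alpha<2$, and $\Omega(\log n/\log\log n)$ for $\alpha=2$.

*Proof:* Create the grid with $B=\lfloor L^{(2-\alpha)/(4-\alpha)}\rfloor$ if $\alpha<2$, and with $B=\lfloor\sqrt{\phi(L)}\rfloor$ if $\alpha=2$. Let $t=\lceil k/B^2\rceil$. By part 3 of Lemma V.3, any $t$ grid nodes have value at most $ht$ under max, for an integer $h=O(1+\lambda^{-\alpha}\phi(B^2))$. This is $O(1)$ for $\alpha<2$ and $O(\log\log L)$ for $\alpha=2$. Add $k$ decoys of $h+1$ nodes each, so that $n=\Theta(kB^2)$.

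At every step of $ALG_{max}$ an unused decoy is available. Any selected grid node must therefore gain more than $h$ within the grid, so fewer than $t$ grid nodes are selected. By part 2,
$$W_{sum}(ALG_{max})=O(tB^2+kh)=O(kh).$$
By part 1, $OPT_{sum}=\Omega(kB^2)$. The ratio is $\Omega(B^2/h)$, which is the stated bound. ∎

### B. Selecting by sum or prob

We use the notation of Section IV-B. Since $OPT_{max}\le OPT_b\le\frac e{e-1}W_b(S)$, it suffices for an upper bound to compare $W_b(S)$, the total of the greedy gains, with $W$.

**Theorem V.5.** For $\alpha>2$, $d(max,sum)$ and $d(max,prob)$ are $O(1)$.

*Proof:* Call a node *fresh* at a step if $q_i\ge1/2$. Every node gains at least half of its final coverage while fresh. A square of side $1/2$ holds at most $2\tau$ fresh nodes, since selecting one of them would fully cover them all.

The fresh nodes farther than $r$ from the selected node therefore gain $O(\tau r^{2-\alpha})$, which is at most $\tau/4$ for a large constant $r$. So at least a quarter of $W_b(S)$ goes to nodes within distance $r$ of $S$. There are at most $r^\alpha W$ such nodes. ∎

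For $\alpha>2$, the proofs of Lemma IV.1 and Theorems V.1 and V.5 also apply to arbitrary node weights, by counting nodes with their weights. In general graphs with arbitrary node weights, $d(max,sum)$ is $\Omega(n)$ [1].

For $\alpha\le2$, most of a gain may come from distant nodes. We average (4) to show that a definite share can still be charged to $W$.

**Theorem V.6.** For $1<\alpha<2$, $d(max,sum)$ and $d(max,prob)$ are $O(n^{1-\alpha/2})$.

*Proof:* The Riesz composition formula [8, Ch. I] states that, for $p\ne0$ and $-\alpha<t<0$,
$$\int_{\mathbb R^2}\frac{|z-p|^{-\alpha}}{|z|^{2+t}}\,dz=A(t)|p|^{-\alpha-t},\qquad A(t)=\pi\,\frac{\Gamma(1-\frac\alpha2)\,\Gamma(-\frac t2)\,\Gamma(\frac{\alpha+t}2)}{\Gamma(\frac\alpha2)\,\Gamma(1+\frac t2)\,\Gamma(1-\frac{\alpha+t}2)}.$$
On $|z|<1$, subtract from $|z-p|^{-\alpha}$ its first-order Taylor polynomial at $0$, and add back that polynomial's contribution $-2\pi|p|^{-\alpha}/t$. The resulting expression is analytic for $-\alpha<\operatorname{Re}t<2$, $t\ne0$. Hence, as a principal value at the origin,
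$$\int_{\mathbb R^2}\frac{|z-p|^{-\alpha}-|p|^{-\alpha}}{|z|^{2+t}}\,dz=A(t)|p|^{-\alpha-t}\qquad(0<t<2).\tag{5}$$
Put $\theta=2-\alpha$, $\sigma=\theta/\alpha\in(0,1)$, and $\kappa=\theta(1+\sigma)\in(\theta,2)$. The formula for $A$ gives $A(\theta)=0$ and $A(\kappa)>0$.

Let $J(z)=|z|^{-2-\theta}+|z|^{-2-\kappa}$ for $|z|\ge1$, and $J(z)=0$ otherwise. In each step define
$$e_i=\int J(z)\big(\gamma_i-F_i(z)\big)\,dz .$$
We bound these quantities from below for each step, and from above for each node.

*One step.* The mean of $F$ on the annulus $R\le|z|\le2R$ is $O(nR^{-\alpha})$. It is thus at most $\tau/2$ for $R=C(n/\tau)^{1/\alpha}\ge1$. By (4), $\tau-F$ is nonnegative everywhere, so
$$\sum_ie_i=\int J(z)(\tau-F(z))\,dz=\Omega(\tau R^{-\theta})=\Omega\big(\tau(\tau/n)^\sigma\big).\tag{6}$$

*One node.* We claim that the positive values of $e_i$ total $O(m_i)$ over all steps. Always $e_i\le C\gamma_i$, so (R2) handles the steps with $r_i<2\Lambda\rho_i$.

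In any other step, $\gamma_i=\nu_ir_i^{-\alpha}$ and $r_i\ge2$. Apply (5) with $p=p_i$ and $t\in\{\theta,\kappa\}$. Omitting the disk $|z|<1$ changes the integrals by $O(r_i^{-\alpha-2})$. Omitting the term $|z-p_i|^{-\alpha}$ on the disk $|z-p_i|<\Lambda\rho_i$ changes them by $O(\rho_i^\theta r_i^{-2-\theta})$, which dominates the first error. Therefore
$$e_i\le\gamma_i\big(C\rho_i^\theta r_i^{-2\theta}-A(\kappa)r_i^{-\kappa}\big).$$
Since $\rho_i\le r_i$ and $r_i^{-\alpha}\le m_i$, this gives $e_i\le C\gamma_im_i^\sigma$. Moreover, $e_i>0$ forces $\rho_i\ge cr_i^{1-\sigma}$, and hence $q_i=O(m_i^{1-\sigma})$. By (R1), the gains $\gamma_i$ in such steps total $O(m_i^{1-\sigma})$. This proves the claim.

Let $\xi=n^{1-\alpha/2}$. The steps with $\tau\le\xi$ gain at most $\xi k\le\xi W$ in total. In the other steps $(\tau/n)^\sigma\ge1/\xi$, so by (6) and the claim they gain $O(\xi W)$. ∎

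**Theorem V.7.** For $\alpha=2$, $d(max,prob)=O(\log n)$ and $d(max,sum)=O(e^{3\sqrt{\ln\ln n}}\log n)$.

*Proof:* For parameters $s\ge1$ and $t\ge0$, define on $u\ge0$
$$\ell(u)=\max\{s,u-t\},\qquad T(u)=\exp\Big(-\int_0^u\frac{dy}{\ell(y)}\Big),\qquad\psi=T/\ell .$$
Then $\psi$ is a probability density with tail $T$, and $\ln\psi$ is $2$-Lipschitz. Also $T(u)\ge e^{-1-t/s}/u$ for $u\ge1$.

Consider a step with $\tau\ge1$. Let $\bar F(u)$ and $\bar F_i(u)$ be the means of $F$ and $F_i$ on the circle $|z|=e^u$. Since $F_i(z)\le g(|z-p_i|)$, we have $\bar F(u)=O(ne^{-u})$. This is at most $\tau/2$ once $u\ge\ln(Cn)$. Together with (4), it gives
$$\int_0^\infty\psi\bar F\le(1-\mu)\tau,\qquad\mu=\frac{c\,e^{-t/s}}{\ln n}.\tag{7}$$

Let $K>2\Lambda$ be a large constant. Call $v_i$ *good* in this step if $r_i\ge Ke^s\rho_i$ and $K\rho_i\le e^t$. For a good node put $u_i=\ln r_i\ge1$ and $\varepsilon=2\Lambda\rho_i/r_i<1$. The two conditions imply
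$$\ln(1/\varepsilon)\ge\ell(u_i)+\ln\frac K{2\Lambda}.\tag{8}$$
The mean of $|z-p_i|^{-2}$ on $|z|=r$ is $1/|r^2-r_i^2|$. For $|y|\ge\varepsilon$, the circle of radius $e^{u_i+y}$ stays at distance at least $\Lambda\rho_i$ from $p_i$. Hence
$$\bar F_i(u_i+y)=\gamma_i\Big(\mathbf 1[y<0]+\frac1{e^{2|y|}-1}\Big).$$
Using $\psi(u_i+y)\ge e^{-2|y|}\psi(u_i)$, we obtain
$$\frac1{\gamma_i}\int_0^\infty\psi\bar F_i\ge1-T(u_i-\varepsilon)+2\psi(u_i)\int_\varepsilon^1\frac{e^{-2y}}{e^{2y}-1}\,dy .$$
The last term is at least $\psi(u_i)(\ln(1/\varepsilon)-C)$, while $T(u_i-\varepsilon)\le\psi(u_i)(\ell(u_i)+e^2)$. By (8), the right side is at least $1$ for a large enough $K$, independent of $s$ and $t$.

By (7), the good nodes thus gain at most $(1-\mu)\tau$, and the others gain at least $\mu\tau$. The steps with $\tau<1$ gain at most $k$ in total. Summing over the remaining steps and using (R2),
$$\mu\,(W_b(S)-k)\le K^2e^{2s}W+E,$$
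where $E$ is the total gain made by nodes while $K\rho_i>e^t$.

Under prob, take $s=1$ and $t=\ln K$. Then $E=0$ and the bound follows.

Under sum, take $t=\ln\ln n$ and $s=\sqrt t$, for large $n$. A node contributing to $E$ has $q_i<K^2e^{-2t}\le1/2$, so there are at most $2W_{sum}(S)$ such nodes. By (R1), $E\le2K^2e^{-2t}W_{sum}(S)=o(\mu)W_{sum}(S)$. Hence $W_{sum}(S)=O(e^{2s}/\mu)W$, as required. ∎

One construction gives all the lower bounds in this direction. It leads greedy selection along a single circle, from which most nodes are far away.

**Theorem V.8.** The price $d(max,sum)$ is $\Omega(\log n)$ for $\alpha=2$, $\Omega(n^{1-\alpha/2})$ for $1<\alpha<2$, $\Omega(\sqrt n/\log n)$ for $\alpha=1$, and $\Omega(\sqrt n)$ for $\alpha<1$. The same bounds hold for $d(max,prob)$ when $3/2<\alpha\le2$. For $\alpha\le3/2$, $d(max,prob)=\Omega(n^{1/4}/\sqrt{\log n})$.

*Proof:* For a large integer $M$, let $f_j=2\sum_{l=0}^M\max\{1,j,l\}^{-\alpha}$. Put $Z=f_0$ under sum and $Z=(\sum_{j=0}^Mf_j^2)^{1/2}$ under prob. Define $\lambda$ by $\lambda^\alpha=10Z$.

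Create $M$ concentric rings of radii $\lambda(M+1),\dots,2\lambda M$ and $M$ equally spaced spokes, with a node at each crossing. Crossings that are $j$ rings and $l\le M/2$ spokes apart have distance between $\lambda\max\{j,l\}$ and $14\lambda\max\{j,l\}$. So the edges from a crossing to a ring $j$ rings away, excluding the loop, have total weight at most $\lambda^{-\alpha}f_j\le0.1$.

Let $Y$ be the largest total weight leaving a node, including its loop. Then $Y=1+\Theta(\phi(M)/Z)=O(M)$. By rotational symmetry, all $M$ nodes of some ring attain $Y$. Call their positions *sites*, and add a second node at each site. Finally, add $M$ decoys of $\lfloor Y\rfloor$ nodes each and set $k=M$. Thus $n=\Theta(M^2)$.

We claim that greedy selection takes one node at each site. Suppose that so far it has used only distinct sites. Then every node away from the used sites has $q_i\ge0.9$.

- Under sum, a node at an unused site gains at least $1.8$ at that site and at least $Y-1.1$ elsewhere, for a total of $Y+0.7$.
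- Under prob, this estimate decreases by at most $2\lambda^{-2\alpha}\sum_jf_j^2=0.02$.
- Under either rule, every other node gains at most $Y+0.11$.

The claim follows by induction.

The site nearest to a crossing is the one on its spoke. The selected set therefore has value at most $2.1M+0.01$ under max. The decoys give $OPT_{max}\ge M\lfloor Y\rfloor$, so the price is $\Omega(\phi(M)/Z)$.

Under sum, $Z$ is $\Theta(1)$ for $\alpha>1$, $\Theta(\log M)$ for $\alpha=1$, and $\Theta(M^{1-\alpha})$ for $\alpha<1$. Under prob, if $\alpha>3/2$ then $f_j=O((j+1)^{1-\alpha})$, so $Z=O(1)$. If $\alpha\le3/2$ then $f_j=O(M^{3/2-\alpha}(j+1)^{-1/2})$, so $Z=O(M^{3/2-\alpha}\sqrt{\log M})$. Substituting gives the stated bounds. ∎

## VI. UNKNOWN COVERAGE FUNCTIONS

The true coverage function need not be any of the three. Call $W_f(S)=\sum_if_i(S)$ *consistent* if each $f_i$ is monotone and sub-modular with values in $[0,1]$, $f_i(\emptyset)=0$, and $f_i(\{v_j\})=w_{ji}$. The functions $f_i$ may differ between nodes and may depend on which sensors are selected, not only on their edge weights.

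The hybrid algorithm of [1] alternates greedy steps for max and sum. The "wild conjecture," posed and refuted there, was that it approximates the optimum of every sub-modular coverage function within a specific constant. For consistent functions in the plane, and with a constant depending on $\alpha$, this is true exactly when $\alpha>2$.

**Theorem VI.1.** Both $ALG_{max}$ and the hybrid solution are within a factor $O(U(n))$ of the optimum for all consistent functions at once. For $\alpha>2$, so are $ALG_{sum}$ and $ALG_{prob}$.

*Proof:* A consistent function satisfies $W_{max}\le W_f\le W_{sum}$. By Theorem V.1, any set of value $\Omega(OPT_{max})$ under max therefore has the stated guarantee. This covers $ALG_{max}$ and, by Theorem V.5, the other two greedy solutions when $\alpha>2$.

In the hybrid, at least $k/2$ steps are greedy for max. Each closes at least a $1/k$ fraction of the gap to $OPT_{max}$, so the hybrid has value at least $(1-e^{-1/2})OPT_{max}$ under max. ∎

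**Theorem VI.2.** For $\alpha\le2$, every algorithm that sees only the instance, even if randomized, has expected value a factor $\Omega(U(n))$ below the optimum for some instance and some consistent function.

*Proof:* Create the grid of Lemma V.3 with $B=\lfloor\sqrt{\phi(L)}\rfloor$, so $n=B^2L^2$. Form a set $X$ by choosing one node uniformly at random from each block, and let
$$f_i(S)=\min\Big\{1,\ \max_{v_j\in S\setminus X}w_{ji}+\sum_{v_j\in S\cap X}w_{ji}\Big\},$$
where an empty maximum is $0$. This function is consistent. By part 1 of the lemma, $W_f(X)=\Omega(kB^2)$ for every $X$.

The algorithm's set $S$ is independent of $X$, and each of its nodes lies in $X$ with probability $B^{-2}$. By parts 2 and 3,
$$\mathbb E\,W_f(S)\le\mathbb E\,W_{max}(S)+O(k)=O\big(k+k\lambda^{-\alpha}\phi(B)\big).$$
This is $O(k)$ for $\alpha<2$ and $O(k\log\log L)$ for $\alpha=2$. Some fixed $X$ gives at most this expectation. For that $X$, the ratio is $\Omega(L^{2-\alpha})$ or $\Omega(\log L/\log\log L)$, respectively, and both are $\Omega(U(n))$. ∎

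## VII. CONCLUSION

For planar sensors with unit costs and weights and power-law coverage, the path-loss exponent determines how much the aggregation rule matters. Above $\alpha=2$, each of the three greedy rules is within a constant factor of the optimum for every consistent function. At or below $\alpha=2$, no algorithm is. For every $\alpha$, selection by max has the best possible worst-case guarantee against such functions, up to a constant.

Three gaps remain. The bounds on $d(max,sum)$ differ by a factor of $\log n$ at $\alpha=1$ and by $(\log n)^{o(1)}$ at $\alpha=2$. The exponent of $d(max,prob)$ is not determined for $\alpha\le3/2$. Theorems V.6 and V.7 also use the exact power law and exact greedy choices, and it would be useful to know how much noise they tolerate. We have not treated arbitrary node costs or higher dimensions.
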